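# Spectral Gaps Control the Fluctuations of Kernel Eigenvalues at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In simulations, an eigenvalue of a random kernel matrix varies less when the next eigenvalue is close to it. Interlacing explains this only up to a factor √n, where n is the sample size. We ask whether that factor can be removed. For any kernel of rank p and any independent sample, we prove that Var λ₁ ≤ Cp E(λ₁ − λ₂)², and likewise at the bottom of the spectrum. The constant is absolute, nothing is assumed about the distributions, and the order p is optimal. For kernels of any rank, we bound the variance of every eigenvalue by its gap times the sampling error of the covariance operator. For sums of leading eigenvalues, a bound of this kind holds with constant one. A case study builds kernel matrices whose extreme eigenvalue ranges over about √p gaps.

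## 1 INTRODUCTION

Kernel PCA and spectral clustering rely on the leading eigenvalues of a kernel matrix, which change from one sample to the next. Concentration bounds measure this change by the size of the kernel (Shawe-Taylor et al., 2005), or by the size and decay of the spectrum (Blanchard et al., 2007; Araya Valdivia, 2018). When spectral gaps enter such an analysis, a small gap is normally a difficulty.

(Reyhani et al., 2012) noticed the opposite effect. In their boxplot of Gaussian kernel eigenvalues, the boxes become narrower as the gaps shrink. Their explanation is that changing one point lowers an eigenvalue by at most one gap, so that n points produce a deviation of about √n gaps. But under a fixed distribution, a multiple population eigenvalue splits into sample eigenvalues whose gaps and deviations are both of order $n^{-1/2}$. Their bound is then of order one, and says nothing in the case of small gaps that motivated it.

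We therefore ask: **how many gaps wide can the distribution of an eigenvalue be, if the sample size and the data distribution are arbitrary?** At either end of the spectrum, the answer is the square root of the rank of the kernel, up to absolute constants. This is also a distribution-free form of level repulsion, since the two top eigenvalues cannot travel far while staying together. We complement it with an inequality that holds for every index and every rank.

Section 2 recalls the known gap bounds. Section 3 states and proves the new ones, and Section 4 shows that the dependence on the rank is optimal.

## 2 PREVIOUS RESULTS

We work under the following assumption.

**Assumption 1.** *The points $x_1,\dots,x_n$ are independent, with possibly different laws. The kernel is $k(x,y)=\langle\phi(x),\phi(y)\rangle$, for a measurable map $\phi$ into a separable real Hilbert space $\mathcal H$, and $[K_n]_{jl}=k(x_j,x_l)/n$.*

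The kernel has *rank at most $p$* if one can take $\mathcal H=\mathbb R^p$. The nonzero eigenvalues of $K_n$ are those of
$$S=\frac1n\sum_j\phi(x_j)\phi(x_j)^\top .$$
We list them as $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, and choose orthonormal eigenvectors $u_i$ of $S$ measurably, enlarging $\mathcal H$ if necessary. Put
$$\Delta_i=\lambda_i-\lambda_{i+1},\qquad \Lambda_m=\lambda_1+\dots+\lambda_m .$$

The letter $C$ denotes absolute constants, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $a_\pm=\max(\pm a,0)$. For a function $f$ of the sample, $f^j$ is its value after $x_j$ is replaced by an independent copy. We write $\mathbb E_j$ and $P_j$ for conditioning on $x_1,\dots,x_j$, and set
$$V_j(f)=\sum_{l>j}\mathbb E_n(f-f^l)_+^2,\qquad V=V_0 .$$
The Efron–Stein inequality states that $\operatorname{Var}f\le\mathbb EV(f)$.

Theorem 3.1 of (Reyhani et al., 2012) inserts the random gap into the bounded difference inequality, which requires constants. Their interlacing estimate $\lambda_i-\lambda_i^j\le\Delta_i$ is valid, however, and Efron–Stein turns it into the following statement.

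**Theorem 2.1** (after (Reyhani et al., 2012)). *Under Assumption 1, $\operatorname{Var}\lambda_i\le n\,\mathbb E\Delta_i^2$.*

For order statistics, the factor $n$ is known to be unnecessary.

**Theorem 2.2** (Boucheron & Thomas, 2012). *If $X_{(1)}\ge\dots\ge X_{(n)}$ is an ordered i.i.d. sample and $i\le n/2$, then $\operatorname{Var}X_{(i)}\le i\,\mathbb E(X_{(i)}-X_{(i+1)})^2$.*

Its proof uses the fact that only $i$ observations can lower $X_{(i)}$. In a kernel matrix, all $n$ observations can lower $\lambda_1$.

Sharp eigenvalue variances are known for covariance matrices with independent entries (Dallaporta, 2013). Lower bounds on gaps are known for matrices with independent entries (Nguyen et al., 2017) or an added Gaussian invariant ensemble (Aizenman et al., 2017). For general distributions, we know of no earlier bound of the form of Theorem 2.1 with a constant independent of $n$.

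## 3 RESULTS

Our main result replaces the sample size by the rank.

**Theorem 3.1** (extreme gaps). *Under Assumption 1, let the kernel have rank at most $p$, where $p\ge2$. For $i\in\{1,p-1\}$ and all $q\ge2$,*
$$\|\lambda_i-\operatorname{med}\lambda_i\|_q\le Cq\sqrt p\,\|\Delta_i\|_q. \tag{1}$$
*In particular, $\operatorname{Var}\lambda_i\le Cp\,\mathbb E\Delta_i^2$. The same bounds hold with $\lambda_{i+1}$ on the left.*

The second result involves no dimension. Let $\omega_l=\langle u_l,(S-\mathbb ES)u_l\rangle$. This is the overfit of the $l$-th principal component: its mean square on the sample minus its mean square on fresh data. Let $N_i$ be the sum of the $i$ largest singular values of $S-\mathbb ES$.

**Theorem 3.2** (every index and every rank). *Under Assumption 1, suppose that $\mathbb Ek(x_j,x_j)^2<\infty$ for all $j$. Then, for all $m,i\ge1$,*
$$\operatorname{Var}\Lambda_m\le\mathbb E\sum_{l\le m}(\lambda_l-\lambda_{m+1})\,\omega_l, \tag{2}$$
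$$\operatorname{Var}\lambda_i\le C\,\|\Delta_i\|_2\,\|N_i\|_2. \tag{3}$$

For $m=1$, inequality (2) reads $\operatorname{Var}\lambda_1\le\mathbb E[\Delta_1\omega_1]$, with equality for every kernel of rank one. Since $\mathbb EN_i^2\le i\,\mathbb E\|S-\mathbb ES\|_{\rm HS}^2$, inequality (3) has the following consequence.

**Corollary 3.1.** *If $k(x,x)\le R^2$, then $\operatorname{Var}\lambda_i\le CR^2\sqrt{i/n}\,\|\Delta_i\|_2$.*

The bounded difference method gives $R^4/n$. Thus, at any fixed index, a gap that is $o(R^2/\sqrt n)$ in $L^2$ forces deviations of order $o(R^2/\sqrt n)$. This holds even if the kernel and the distribution change with $n$.

The proofs bound the effect of resampling single points. The next lemma converts such bounds into moment bounds. It combines an inequality of (Bobkov & Götze, 1999) with the median and good-λ arguments of (Strömberg, 1979) and (Burkholder, 1973).

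**Lemma 1.** *Let $0\le\Gamma_0\le\dots\le\Gamma_n$, where $\Gamma_j$ is a function of $x_1,\dots,x_j$. Suppose that*
$$\mathbb E_j\sqrt{V_j(f)}\le\Gamma_j\quad(j\ge0),\qquad \mathbb E_j|f-f^j|\le\Gamma_j\quad(j\ge1).$$
*Then $\|f-\operatorname{med}f\|_q\le Cq\|\Gamma_n\|_q$ for all $q\ge1$.*

**Proof.** Put $I(s)=s(1-s)$. We claim that every function $g$ of the sample with values in $[0,1]$ satisfies
$$I(\mathbb Eg)\le\mathbb E\sqrt{I(g)^2+2V(g)}.$$
For $n=1$, the left side equals $\mathbb E[I(g)+V(g)]$, and $(I+V)^2\le I^2+2V$. For the induction step, apply the claim to the average of $g$ over $x_n$. Then use the case $n=1$, the convexity of $g\mapsto\sqrt{V(g)}$, and Minkowski's inequality.

It follows that $\operatorname{Var}g=I(\mathbb Eg)-\mathbb EI(g)\le\sqrt2\,\mathbb E\sqrt{V(g)}$. Let $m_j$ be a median of $f$ under $P_j$, so that $m_n=f$. Apply the variance bound under $P_j$ to $(f-m_j)/t$ and to $1+(f-m_j)/t$, each clipped to $[0,1]$. Since $\operatorname{Var}g\ge P(g=0)P(g=1)$, we get
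$$P_j\{|f-m_j|>t\}\le6\Gamma_j/t. \tag{4}$$

The law of $f^j$ under $P_j$ is the law of $f$ under $P_{j-1}$. So with $P_j$-probability at least $1/4$ we have, simultaneously,
$$|f-m_j|\le24\Gamma_j,\qquad|f^j-m_{j-1}|\le24\Gamma_j,\qquad|f-f^j|\le4\Gamma_j.$$
Hence $|m_j-m_{j-1}|\le52\Gamma_j$. Moreover, if $l\ge j$ and $|m_l-m_j|>t$, then $P_l\{|f-m_j|>t\}\ge1/2$. Doob's inequality and (4) give
$$P_j\Big\{\max_{l\ge j}|m_l-m_j|>t\Big\}\le12\Gamma_j/t .$$

Let $M=\max_j|m_j-m_0|$, and stop at the first $j$ with $|m_j-m_0|>t$. If $\Gamma_j\le t/(150q)$, the overshoot is at most $t/(2q)$, and a further move exceeding $t/(2q)$ has conditional probability at most $0.16$. Therefore
$$P\{M>(1+1/q)t\}\le0.16\,P\{M>t\}+P\{\Gamma_n>t/(150q)\}.$$
Integrating against $qt^{q-1}$ over $(0,a)$ yields
$$(e^{-1}-0.16)\,\mathbb E\min(M,a)^q\le(150q)^q\,\mathbb E\Gamma_n^q.$$
Now let $a\to\infty$. □

### 3.1 EXCHANGING ONE SAMPLE POINT

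**Definition 1.** *An exchange is a symmetric matrix with at most one positive and at most one negative eigenvalue.*

Each $Y_j=S-S^j$ is an exchange, and so is every compression of an exchange. Since an exchange $Y$ is not definite on any plane,
$$(v^\top Yv)(w^\top Yw)\le(v^\top Yw)^2\qquad\text{for all }v,w. \tag{5}$$
So an exchange that moves two eigenvalues in the same direction must also couple their eigenvectors. This coupling produces the repulsion.

In the next two lemmas, $S$ and $S^*$ are arbitrary symmetric matrices such that $Y=S-S^*$ is an exchange. Stars mark quantities computed from $S^*$. Interlacing gives $\lambda_i-\lambda_i^*\le\Delta_i$. Let $\Pi_m=\sum_{l\le m}u_lu_l^\top$.

**Lemma 2.** *(a) For $F=(S-\lambda_{m+1}I)_+$,*
$$\operatorname{tr}[(F-F^*)Y]\ge(\Lambda_m-\Lambda_m^*)^2.$$

*(b) For $D>0$, put $\alpha=\min\{\Delta_i/(2D),1\}$ and $G=(3-2\alpha)\Pi_{i-1}+(2+2\alpha)\Pi_i$. Then*
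$$D\operatorname{tr}[(G-G^*)Y]\ge(\lambda_i-\lambda_i^*)_+^2\mathbf 1_{\Delta_i\le D}+(\lambda_i^*-\lambda_i)_+^2\mathbf 1_{\Delta_i^*\le D}.$$

**Proof.** Follow the path $S^*+tY$, $0\le t\le1$. By Rellich's theorem, its eigenvalues and an orthonormal eigenbasis can be chosen analytic in $t$ (Kato, 1995, Ch. II). Write $Y_{lr}=u_l^\top Yu_r$. Outside a finite set of times, the ordered eigenvalues satisfy
$$\dot\lambda_l=Y_{ll},\qquad\ddot\lambda_l=2\sum_{r\ne l}\frac{Y_{lr}^2}{\lambda_l-\lambda_r}.$$
If two branches coincide identically, then $Y_{lr}=(\lambda_l-\lambda_r)\langle\dot u_l,u_r\rangle=0$, and the corresponding term is omitted.

(a) The function $\Psi(t)=\operatorname{tr}[F(t)Y]$ is continuous, and it equals $\sum_{l\le m}(\lambda_l-\lambda_{m+1})\dot\lambda_l$ outside the exceptional times. There,
$$\dot\Psi=\sum_{l,r\le m}Y_{lr}^2-\sum_{l\le m}Y_{ll}Y_{m+1,m+1}+2\sum_{l\le m<r}\frac{\lambda_l-\lambda_{m+1}}{\lambda_l-\lambda_r}Y_{lr}^2 .$$
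All terms of the last sum are nonnegative. By (5), those with $r=m+1$ dominate the middle sum. The matrix $(Y_{lr})_{l,r\le m}$ is an exchange, so its squared Frobenius norm is at least its squared trace. Thus $\dot\Psi\ge\dot\Lambda_m^2$. Integrate and use Jensen's inequality.

(b) By symmetry, assume that $d=\lambda_i(1)-\lambda_i(0)\ge0$. Each $\Lambda_m(t)$ is convex, and $\Delta_i\ddot\Lambda_i\ge2Y_{i,i+1}^2$. Consider
$$\Phi=(1-\alpha)\dot\Lambda_{i-1}+\alpha\dot\Lambda_i .$$
Its jumps are nonnegative, and it is nondecreasing on intervals where $\alpha=1$. Where $\alpha<1$, inequality (5) gives
$$2D\dot\Phi\ge Y_{ii}(Y_{ii}-Y_{i+1,i+1})+2Y_{i,i+1}^2\ge\dot\lambda_i^2 .$$
So $\Phi$ is nondecreasing. Let $z$, $z_{i-1}$ and $z_i$ be the nonnegative increments of $\Phi$, $\dot\Lambda_{i-1}$ and $\dot\Lambda_i$ from $0^+$ to $1^-$. By Ky Fan's principle, $\operatorname{tr}(\Pi_mY)\ge\dot\Lambda_m(1^-)$ and $\operatorname{tr}(\Pi_m^*Y)\le\dot\Lambda_m(0^+)$. Hence
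$$\operatorname{tr}[(G-G^*)Y]\ge2z+2z_i+z_{i-1}\ge0 .$$

It remains to treat the case $\Delta_i(1)\le D$, in which $d\le D$ and $\alpha(1)\le1/2$. If $\alpha<1$ on the whole path, then $d^2\le2Dz$. Otherwise $\alpha(t_0)=1$ for some $t_0<1$, and
$$\dot\Lambda_i(0^+)\le\Phi(t_0^+)\le\Phi(1^-)=\dot\Lambda_i(1^-)-(1-\alpha(1))\dot\lambda_i(1^-).$$
Thus $\dot\lambda_i(1^-)\le2z_i$. Convexity then gives
$$d\le\dot\Lambda_i(1^-)-\dot\Lambda_{i-1}(0^+)\le2z_i+z_{i-1},$$
so $d^2\le D(2z_i+z_{i-1})$. □

**Proof of Theorem 3.2.** We apply Lemma 2 to $S$ and $S^j$, on a finite-dimensional space containing their ranges and the eigenvectors involved. For $H=F$ or $H=G$, exchanging $x_j$ with its copy gives
$$\mathbb E\operatorname{tr}[H\,(S-\mathbb ES)]=\sum_j\mathbb E\operatorname{tr}[HY_j]=\frac12\sum_j\mathbb E\operatorname{tr}[(H-H^j)Y_j].$$
For $H=F$, the right side is at least $\mathbb EV(\Lambda_m)$. This proves (2).

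For $H=G$, the left side is at most $5\,\mathbb EN_i$. Hence
$$\mathbb E[V(\lambda_i)\mathbf 1_{\Delta_i\le D}]\le5D\,\mathbb EN_i\qquad\text{for every }D>0.$$
Split the range of $\Delta_i$ at the points $2^lD_0$, $l\ge0$, where $D_0=\|\Delta_i\|_{7/4}$. Use Cauchy–Schwarz on each piece, together with $P\{\Delta_i>2^lD_0\}\le2^{-7l/4}$. The resulting series converges, and
$$\mathbb E\sqrt{V(\lambda_i)}\le C\big(\|\Delta_i\|_{7/4}\,\mathbb EN_i\big)^{1/2}. \tag{6}$$

Assumption 1 survives conditioning on $x_1,\dots,x_j$, so (6) applies under $P_j$. Recentering $S$ at $\mathbb E_jS$ at most doubles $\mathbb E_jN_i$. Put
$$A_j=\max_{l\le j}\big(\mathbb E_l\Delta_i^{7/4}\big)^{4/7},\qquad B_j=\max_{l\le j}\mathbb E_lN_i .$$
Interlacing and Weyl's inequality give $|\lambda_i-\lambda_i^j|^2\le(\Delta_i+\Delta_i^j)(N_i+N_i^j)$, whence $\mathbb E_j|\lambda_i-\lambda_i^j|\le2\sqrt{A_jB_j}$. So Lemma 1 applies with $\Gamma_j=C\sqrt{A_jB_j}$. Doob's maximal inequality gives $\|A_n\|_2\le C\|\Delta_i\|_2$ and $\|B_n\|_2\le2\|N_i\|_2$, and (3) follows. □

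### 3.2 KERNELS OF FINITE RANK

Inequality (2) does not yield Theorem 3.1 directly, because a few points can contribute far more than one gap to $\omega_1$. We first show that these contributions can be clipped. Let $T(y)$ be $y$ clipped to $[-2,2]$, and put
$$\psi(y)=T(y)-\tfrac18T(y)_-^2 .$$
We drop the index from $\lambda_1$, $\Delta_1$ and $u_1$.

**Lemma 3.** *Define*
$$g(S,S^*)=\Delta^{3/2}\,\psi\Big(\frac{u^\top(S-S^*)u}{\Delta}\Big)-\frac{(\lambda-\lambda^*)_+^2}{4\sqrt\Delta},$$
*with $g=0$ if $\Delta=0$. Then $g(S,S^*)+g(S^*,S)\ge0$.*

**Proof.** By symmetry, assume that $d=\lambda-\lambda^*\ge0$. Put $y=u^\top Yu$ and $a=u^{*\top}Yu^*$. The variational principle and interlacing give $a\le d\le\min(y,\Delta)$. In particular, $g(S,S^*)\ge0$. If $a\le0$ or $\Delta^*=0$, then also $g(S^*,S)\ge0$. We may therefore assume that $a,\Delta,\Delta^*>0$.

We first show that $a\Delta^*\le d\Delta$. Choose a unit vector $w\perp u^*$ in the span of the top two eigenvectors of $S$. The matrix $Q=\lambda I-S$ is positive semidefinite, and
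$$w^\top Qw\le\Delta,\quad u^{*\top}Qu^*=d-a,\quad w^\top Yw\ge\Delta^*-\Delta,\quad w^\top Yu^*=-w^\top Qu^*.$$
By (5) and Cauchy–Schwarz for $Q$, we have $a(\Delta^*-\Delta)\le(d-a)\Delta$, as claimed.

Let $\bar y=\min(y,2\Delta)$, so that $\bar y\ge d$. Then
$$\Delta\bar y-\Delta^*a\ge d^2.$$
Indeed, if $y\le2\Delta$, this is Lemma 2(a) with $m=1$. Otherwise the left side is at least $2\Delta^2-d\Delta\ge d^2$.

Let $\bar a=\min(a,2\Delta^*)$ and $b=\sqrt\Delta\,\bar y-\sqrt{\Delta^*}\,\bar a$. Since $\sqrt{\Delta^*}\le(\Delta+\Delta^*)/(2\sqrt\Delta)$,
$$b\ge\frac{(\Delta\bar y-\Delta^*a)+\Delta(\bar y-a)}{2\sqrt\Delta}\ge\frac{d^2}{2\sqrt\Delta}.$$
If $\Delta^*\ge\Delta/4$, this gives $\bar a^2/\sqrt{\Delta^*}\le4b$. If $\Delta^*<\Delta/4$, then $b\ge\sqrt{\Delta^*}\,\bar a$, so $\bar a^2/\sqrt{\Delta^*}\le2b$. In both cases,
$$g(S,S^*)+g(S^*,S)=b-\frac{d^2}{4\sqrt\Delta}-\frac{\bar a^2}{8\sqrt{\Delta^*}}\ge0.\qquad\square$$

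The eigenvector depends on the whole sample, so we bound the clipped sum uniformly over all vectors. This is an offset Rademacher complexity in the sense of (Liang et al., 2015). General covering bounds for real algebraic sets carry a logarithm of the ambient dimension (Zhang & Kileel, 2023), which here is $n$. We avoid it by computing complex volumes and adapting the random sampling argument of (Clarkson & Shor, 1989).

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be fixed symmetric $p\times p$ matrices, let $\varepsilon_j$ be independent uniform signs, and put*
$$Z=\sup_{v\in\mathbb R^p}\sum_j\psi(\varepsilon_j\,v^\top Y_jv).$$
*Then $P\{Z>C(p+s)\}\le4e^{-s}$ for all $s\ge0$.*

We use three classical facts.

- **Volumes** (Wirtinger and Lelong; see (Chirka, 1989)). Let $\mathcal V\subset\mathbb C^n$ be an irreducible algebraic variety of dimension $r$. Its $2r$-dimensional volume is $\sum_{|J|=r}\mu_J$, where $\mu_J$ is the pull-back of Lebesgue measure under $z\mapsto(z_j)_{j\in J}$. Its volume inside a ball of radius $\rho$ centered on $\mathcal V$ lies between $\pi^r\rho^{2r}/r!$ and $\deg\mathcal V$ times that number.
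- **Signs** (Pollack & Roy, 1993). Any $N\ge p$ real quadratic polynomials in $p$ variables realize at most $(CN/p)^p$ patterns in $\{-,0,+\}^N$.
- **Dudley's bound** (Vershynin, 2018, Theorem 8.1.6). Let $0\in\mathcal A\subset\mathbb R^n$, where $\mathcal A$ lies in the ball of radius $\rho$ about $0$ and has covering numbers $\mathcal N(\eta)$. With probability at least $1-2e^{-s}$,
$$\sup_{a\in\mathcal A}\langle\varepsilon,a\rangle\le C\int_0^{2\rho}\sqrt{\log\mathcal N(\eta)}\,d\eta+C\rho\sqrt s.$$

**Proof of Lemma 4.** Let $\mathbf y(v)=(v^\top Y_jv)_{j\le n}$, and let $\mathcal V$ be the Zariski closure of $\mathbf y(\mathbb C^p)$. It is irreducible, contains $0$, and has dimension $r\le p$. By Bézout's theorem, its degree is at most $2^r$. We may assume that $r\ge1$. Equip $\mathcal V$ with the chordal metric and the corresponding volume:
$$\chi(z,w)^2=\sum_j\frac{|z_j-w_j|^2}{(1+|z_j|^2)(1+|w_j|^2)},\qquad\nu=\sum_{|J|=r}\prod_{j\in J}(1+|z_j|^2)^{-2}\,\mu_J .$$
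Fix $0<\eta\le\sqrt p\le\rho$.

*Step 1: an upper bound on volume.* The volume bound gives $\int_{\mathcal V}e^{-|z|^2}\le(2\pi)^r$. Multiplying the coordinates by numbers $\sqrt{\sigma_j}>0$ preserves the degree. Hence
$$\sum_J\int\prod_{j\in J}\sigma_j\;e^{-\sum_j\sigma_j|z_j|^2}\,d\mu_J\le(2\pi)^r .$$
By Fatou's lemma, this also holds for $\sigma_j\ge0$. Now take independent $\sigma_j$, each standard exponential with probability $\theta\le1/2$ and zero otherwise. Then
$$\mathbb E\,\sigma_je^{-\sigma_j|z_j|^2}=\frac\theta{(1+|z_j|^2)^2},\qquad\mathbb E\,e^{-\sigma_j|z_j|^2}=1-\frac{\theta|z_j|^2}{1+|z_j|^2}.$$
Averaging, and using $1-t\ge e^{-2t}$ on $[0,1/2]$, we get
$$\theta^r\int e^{-2\theta\chi(z,0)^2}\,d\nu\le(2\pi)^r.$$
The choice $\theta=r/(4\rho^2)$ gives
$$\nu\{z:\chi(z,0)\le2\rho\}\le(8\pi e^2\rho^2/r)^r. \tag{7}$$

*Step 2: a lower bound on volume.* Let $a\in\mathcal V$. The substitution $w_j=(z_j-a_j)/(1+\bar a_jz_j)$ rotates each Riemann sphere, so it preserves the formulas for $\chi$ and $\nu$. Up to null sets, it maps $\mathcal V$ onto an irreducible variety of dimension $r$ through $0$. We have $\chi(w,0)\le|w|$ and $\prod_{j\in J}(1+|w_j|^2)^{-2}\ge e^{-2|w|^2}$. Therefore
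$$\nu\{z:\chi(z,a)<\eta\}\ge e^{-2\eta^2}\pi^r\eta^{2r}/r!. \tag{8}$$
By (7) and (8), any $2\eta$-separated subset of $\{z\in\mathcal V:\chi(z,0)\le\rho\}$ has at most $(C\rho/\eta)^{2p}$ points.

*Step 3: covering the clipped vectors.* The function $h=T+T|T|/16$ is odd, and
$$\psi=h-T^2/16\le h-h^2/21.$$
Apply $h$ coordinatewise, and let $\mathcal A_\rho$ be the set of vectors $h(\mathbf y(v))$, $v\in\mathbb R^p$, of norm at most $\rho$. Since $|h(y)|\ge\min(|y|,1)$, the corresponding points $\mathbf y(v)$ satisfy $\chi(\mathbf y(v),0)\le\rho$. Take a maximal $2\eta$-separated set of these points. Each of its members $a$ has at most $\rho^2$ coordinates with $|a_j|>1$. Divide the points $\mathbf y(v)$ within chordal distance $2\eta$ of $a$ according to their signs in those coordinates. This gives at most $(C\rho^2/p)^p$ cells for each $a$.

For real scalars, the chordal distance is $|\sin(\arctan y-\arctan y')|$, and $h$ is Lipschitz as a function of $\arctan y$. If $yy'\ge0$ or $|y'|\le1$, the two angles differ by at most $3\pi/4$, so $|h(y)-h(y')|\le C\chi(y,y')$.

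Given two points of one cell, compare them directly in the coordinates with $|a_j|>1$, and through $a_j$ in the others. This shows that the image of the cell under $h$ has diameter at most $C\eta$. So $\mathcal A_\rho$ is covered by $(C\rho/\eta)^{4p}$ balls of radius $C\eta$.

*Step 4: conclusion.* Apply Dudley's bound with $\rho_l=2^l\sqrt p$, and with $s+l$ in place of $s$. With probability at least $1-4e^{-s}$, for all $l\ge0$,
$$\sup_{a\in\mathcal A_{\rho_l}}\langle\varepsilon,a\rangle\le C2^l\sqrt{p\,(p(l+1)+s)} .$$
For $l\ge1$ and $a\in\mathcal A_{\rho_l}\setminus\mathcal A_{\rho_{l-1}}$, the penalty $|a|^2/21$ is at least $4^lp/84$. Subtracting it and maximizing over $l$ leaves at most $C(p+s)$. □

**Proof of Theorem 3.1.** Take $\mathcal H=\mathbb R^p$ and $i=1$. We may assume that $\|\Delta\|_q<\infty$. Since $|g(S,S^j)|\le C\Delta^{3/2}$, exchangeability and Lemma 3 give $\mathbb Eg(S,S^j)\ge0$. Summing over $j$, we obtain
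$$\mathbb E\big[\Delta^{-1/2}V(\lambda)\big]\le4\,\mathbb E\big[\Delta^{3/2}Z\big],\qquad Z=\sup_v\sum_j\psi(v^\top Y_jv)\ge0,$$
where $Y_j=S-S^j$. When $\Delta=0$ we have $V(\lambda)=0$, and the integrand on the left is read as zero.

The matrices $Y_j$ are independent and symmetric in law, so Lemma 4 gives $\|Z\|_7\le Cp$. By Hölder's inequality, the right side is at most $Cp\|\Delta\|_{7/4}^{3/2}$. Cauchy–Schwarz then yields
$$\mathbb E\sqrt{V(\lambda)}\le\big(\mathbb E[\Delta^{-1/2}V(\lambda)]\big)^{1/2}\big(\mathbb E\Delta^{1/2}\big)^{1/2}\le C\sqrt p\,\|\Delta\|_{7/4}.$$

The same bound holds under each $P_j$. With $A_j$ as in the proof of Theorem 3.2, we also have
$$\mathbb E_j|\lambda-\lambda^j|\le\mathbb E_j\Delta+\mathbb E_{j-1}\Delta\le2A_j.$$
So Lemma 1 applies with $\Gamma_j=C\sqrt p\,A_j$. Doob's inequality gives $\|A_n\|_q\le C\|\Delta\|_q$ for $q\ge2$, which proves (1) for $\lambda_1$.

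Positivity of $S$ was not used. Applied to $-S$, the argument bounds the deviations of $\lambda_p$ in terms of $\Delta_{p-1}$. The remaining claims follow from $\lambda_2=\lambda_1-\Delta_1$ and $\lambda_{p-1}=\lambda_p+\Delta_{p-1}$. □

**Remark 3.1** (approximate rank). *Suppose that $k=k'+k''$, where both kernels are positive semidefinite, $k'$ has rank at most $p$, and $\|k''(x_j,x_j)\|_2\le\tau$ for all $j$. Theorem 3.1 and Weyl's inequality give $\operatorname{Var}\lambda_1\le Cp\,(\mathbb E\Delta_1^2+\tau^2)$.* ◁

## 4 CASE STUDY: A LADDER OF EIGENVALUES

Theorem 2.2 might suggest that the factor $p$ is unnecessary at the ends of the spectrum. We show that it is needed, by building a linear kernel model in which each of about $p$ points moves the extreme eigenvalue by one full gap.

**Theorem 4.1.** *Consider linear kernels on $\mathbb R^p$, $p\ge3$, with bounded data.*

*(a) Over i.i.d. samples, the supremum of $\operatorname{Var}\lambda_{p-1}/\mathbb E\Delta_{p-1}^2$ is at least $(1/2-o(1))p$ as $p\to\infty$.*

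*(b) Over independent samples of size $n=2p-2$, the supremum of $\operatorname{Var}\lambda_1/\mathbb E\Delta_1^2$ is at least $(p-2)/4$.*

**Proof.** Let $A=\operatorname{diag}(1,\dots,p)$ and
$$v(\xi)=\big(\eta\xi,(\eta\xi)^2,\dots,(\eta\xi)^{p-2},0,0\big)^\top .$$
For distinct positive numbers $\xi_1,\dots,\xi_b$, put $\bar b=\min(b,p-2)$ and
$$M=A+L\sum_{j\le b}v(\xi_j)v(\xi_j)^\top .$$
Vandermonde matrices have full rank. So the span of the $v(\xi_j)$ has dimension $\bar b$, and it contains a vector $e_l+O(\eta)$ for each $l\le\bar b$.

As $L\to\infty$, the two smallest eigenvalues of $M$ converge to those of the compression of $A$ to the orthogonal complement of this span. Letting $\eta\to0$ afterwards, they converge to $\bar b+1$ and $\bar b+2$. They always lie in $[1,p]$, because the last two coordinates are unperturbed. Thus the convergence also holds in $L^2$ when $b$ and the $\xi_j$ are random.

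(a) With probability $p/(2n)$, let $x=\sqrt{nL}\,v(\xi)$, with $\xi$ uniform on $[1,2]$. Otherwise let $x=\sqrt{pl}\,e_l$, with $l$ uniform on $\{1,\dots,p\}$. As $n\to\infty$, the matrix $S$ converges in law to $M$, with $b$ Poisson of mean $p/2$. Its two smallest eigenvalues stay below $p^2$, so their moments converge. After the limits in $L$ and $\eta$, the gap is $1$ and the variance is $\operatorname{Var}\bar b=(1/2-o(1))p$.

(b) For $j\le p-2$, let $x_j$ equal $\sqrt{nL}\,v(j)$ or $0$, with equal probabilities. For large $c$, the matrix
$$cI-A-L\sum_{j\le p-2}v(j)v(j)^\top$$
is positive definite, so it is the contribution to $S$ of $p$ suitable deterministic points. With these points, $S=cI-M$, where $M$ is built from the indices $j\le p-2$ with $x_j=0$. In the limit, $\Delta_1=1$ and $c-\lambda_1=b+1$, where $b$ is binomial with variance $(p-2)/4$. □

Part (b) also shows that, under Assumption 1, the order $n$ in Theorem 2.1 is attained at $i=1$ when $p$ is comparable to $n$.

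## 5 CONCLUDING REMARKS

The link between narrow boxes and small gaps observed by (Reyhani et al., 2012) holds for arbitrary distributions and at every sample size. At the ends of the spectrum, the largest possible ratio of variance to mean squared gap is of the order of the rank. At every index, the variance is at most a constant times the product of the gap and the sampling error $N_i$, both measured in $L^2$. Both results rest on the fact that each point contributes a matrix of rank one. For $S\otimes I_2$, whose summands have rank two, the top gap vanishes identically while the fluctuations are unchanged.

Two questions are not settled here. We expect (1) to hold for $1<i<p-1$, but for those indices we have proved only (3). Also, for identically distributed points we have shown that the order $p$ is optimal only at the bottom of the spectrum, and a smaller power of $p$ may suffice at the top.
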